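\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Phase Transition in\\ Factor-Driven Two-Regime Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Liao, Seo, and Shin (2021) obtained the limiting distribution of least squares in a two-regime regression whose regimes depend on factors estimated by principal components. We give a short proof of their theorem that covers all phases together. The drift of the criterion is, up to a negligible error, the drift of a least absolute deviations problem, so its convexity delivers the sharp rate of convergence. The remainder in the estimated factors is absorbed by shifting the intercept of the threshold index. The proof also dispenses with a density condition in the original statement that cannot be satisfied.

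\medskip\noindent
Keywords: threshold regression, estimated factors, phase transition, convexity
\end{abstract}

\section{Introduction}

Consider a time series $y_t$ and an $N$-dimensional panel $\mathcal Y_t$ that obey
\begin{align}
y_t&=x_t'\beta_0+x_t'\delta_0\,1\{g_t'\phi_0>0\}+\eps_t,\label{model}\\
\mathcal Y_t&=\Lambda g_{1t}+e_t,\qquad g_t=(g_{1t}',-1)',\qquad t=1,\dots,T,\label{panel}
\end{align}
where the $K$ factors $g_{1t}$ are latent and the jump $\delta_0=d_0T^{-\varphi}$ shrinks, with $0<\varphi<1/2$. Lee, Liao, Seo, and Shin (2021), hereafter LLSS, estimate the factors by principal components and then fit \eqref{model} by least squares. Their main result, Theorem 4.3, says that the slopes behave as if the regimes were known, and that the threshold parameter converges at the rate
\[
r:=(NT^{1-2\varphi})^{1/3}\wedge T^{1-2\varphi}
\]
to the minimizer of a Gaussian process with drift. The drift passes from a quadratic to a kinked function as $\omega=\lim\sqrt N/T^{1-2\varphi}$ goes from $0$ to $\infty$.\footnote{Numbered references to LLSS are to arXiv:1810.11109, version dated August 13, 2020, which includes the appendices.}

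The two extremes have well-known antecedents. The kinked limit appears in Hansen (2000) for an observed scalar threshold variable, and Yu and Fan (2021) study observed threshold boundaries. The quadratic limit belongs to the cube root asymptotics of Kim and Pollard (1990), extended to dependent data by Seo and Otsu (2018). For the transition between them, the only proof we know is that of LLSS. It uses thirteen lemmas and four propositions. It derives a preliminary rate, sharpens it when $\omega<\infty$ by expanding the drift over four events into eight terms, and later recombines these terms to identify the limit. We shorten the argument in three ways.

First, an observation is misclassified exactly when the true index falls in an interval with one endpoint at zero. The length of this interval is the absolute value of an affine function of the parameter. The drift is therefore close to a \emph{convex} function. A convex function that vanishes at the origin and is positive on the unit sphere grows at least linearly, and linear growth dominates the noise in every phase. Neither a preliminary rate nor a quadratic lower bound is needed. This use of convexity comes from the literature on least absolute deviations (Pollard, 1991; Hjort and Pollard, 1993; Knight, 1998), although here the sample criterion itself is not convex.

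Second, the regime indicator is monotone in the intercept of the index. The indicator computed from estimated factors thus lies between two idealized indicators with slightly different intercepts. One maximal inequality then controls both the noise and the factor remainder. We prove it by bracketing and chaining with moment bounds, in the manner of Andrews and Pollard (1994).

Third, a change of parameter removes the random rotation of the factors at the outset, and the slopes enter through an exact quadratic form.

We retain from LLSS the expansion of the estimated factors, which goes back to Bai (2003), and the final appeal to the martingale central limit and argmin theorems. None of their lemmas is invoked.

Section \ref{sec:main} gives the assumptions, compares them with those of LLSS, and states the theorem. Section \ref{sec:conc} concludes. Appendix \ref{app:proof} contains the proof, and Appendix \ref{app:tech} contains three technical lemmas.

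We write $|\cdot|$ for the Euclidean or spectral norm and $(\cdot)_1$ for the first coordinate of a vector. The positive constants $c$ and $C$ do not depend on $(N,T)$ and may change from line to line. Borrowing a notation from random matrix theory, we write $X\prec a$ if $X=O_P(T^\epsilon a)$ for every $\epsilon>0$. The abbreviation w.p.a.1 means with probability approaching one. Outer probability is used where measurability is in doubt.

\section{Estimation with Latent Factors}\label{sec:main}

\subsection{The Model and the Estimator}

Let $\mathcal Y$ have rows $\mathcal Y_t'$. Let $V_T$ be the diagonal matrix of the $K$ leading eigenvalues of $\mathcal Y\mathcal Y'/(NT)$. Form the $T\times K$ matrix of the corresponding orthonormal eigenvectors, multiply it by $\sqrt T$, and call its rows $\wt f_{1t}'$. Put $\wt f_t:=(\wt f_{1t}',-1)'$ and $\alpha:=(\beta',\delta')'$. The estimator $(\wh\alpha,\wh\gamma)$ minimizes
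\[
\mathbb S_T(\alpha,\gamma):=\frac1T\sum_{t=1}^T\{y_t-\wt Z_t(\gamma)'\alpha\}^2,
\qquad \wt Z_t(\gamma):=(x_t',x_t'1\{\wt f_t'\gamma>0\})',
\]
over $\mathcal A\times\Gamma$, subject to $\tau_1\le T^{-1}\sum_t1\{\wt f_t'\gamma>0\}\le\tau_2$. Here $\mathcal A$ and $\Gamma\subset\{\gamma\in\mathbb R^{K+1}:(\gamma)_1=1\}$ are compact.

The rotation and the leading error of the estimated factors are described by
\[
S:=\frac{\Lambda'\Lambda}N,\qquad
\wt H_T':=V_T^{-1}\frac1T\sum_{t=1}^T\wt f_{1t}g_{1t}'S,\qquad
h_{1t}:=S^{-1}\frac{\Lambda'e_t}{\sqrt N}.
\]
Set $H_T:=\mathrm{diag}(\wt H_T,1)$, $h_t:=(h_{1t}',0)'$ and $\breve g_t:=g_t+N^{-1/2}h_t$. As in LLSS, the signs of the eigenvectors are fixed so that $H_T$ has a probability limit $H$ (see Lemma \ref{lem:pca}), and the index is normalized so that $\theta_0:=H^{-1}\phi_0$ has first coordinate one. The estimator $\wh\gamma$ is centered at
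\[
\gamma_0:=H_T^{-1}\phi_0/(H_T^{-1}\phi_0)_1 .
\]
LLSS take this denominator to be one, which is a special case.

Population quantities refer to $f_t:=H'g_t$, and $f_{2t}$ is $f_t$ without its first coordinate. Define
\[
u_t:=g_t'\phi_0=f_t'\theta_0,\qquad v_t:=h_t'\phi_0,\qquad w_t:=(x_t'd_0)^2,\qquad I_t:=1\{u_t>0\}.
\]
Also let $Z_t(\gamma):=(x_t',x_t'1\{f_t'\gamma>0\})'$, $Z_t:=Z_t(\theta_0)$ and $\G:=\{0\}\times\mathbb R^K$. Expectations on the regime boundary are written
\[
\E_0X:=\E(X\mid u_t=0)\,p_{u_t}(0):=\lim_{b\downarrow0}\frac1{2b}\E[X1\{|u_t|\le b\}].
\]
The assumptions below ensure that this limit exists wherever we use it.

\subsection{Regularity Conditions}

Throughout, $\bar c>0$ is fixed and conditional statements hold almost surely.

\begin{assum}\label{a:data}\
\begin{enumerate}
\item For each $N$, $\{x_t,g_t,e_t,\eps_t\}$ is strictly stationary with $\rho$-mixing coefficients at most $\rho_j$, where $\sum_j\rho_j^{1/2}<\infty$. The law of $(x_t,g_t,\eps_t)$ is fixed, and $\E(|x_t|^8+\eps_t^8\mid g_t,e_t)\le C$.
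\item For every $b>0$, the loss $\mathcal R(\bar\alpha,\gamma):=\E\{Z_t(\gamma)'\bar\alpha-x_t'd_0I_t\}^2$ is bounded away from zero over all vectors $\bar\alpha$ and all $\gamma\in\Gamma$ with $|\gamma-\theta_0|>b$.
\end{enumerate}
\end{assum}

This is contained in Assumption 5 of LLSS. Their excess loss is $T^{-2\varphi}\mathcal R(\bar\alpha,\gamma)$, with $\bar\alpha=T^\varphi((\beta-\beta_0)',\delta')'$. Next, let
\[
\pi_{jt}:=\frac{\E e_j'e_t}N,\quad
\xi_{jt}:=\frac{e_j'e_t-\E e_j'e_t}{\sqrt N},\quad
\psi:=\frac1{\sqrt T}\sum_{j=1}^Tg_{1j}h_{1j}',\quad
\eta_t:=\frac1{\sqrt T}\sum_{j=1}^Tg_{1j}\xi_{jt}.
\]

\begin{assum}\label{a:factor}\
\begin{enumerate}
\item $S$ converges to a positive definite $\Sigma_\Lambda$. With $\Sigma_g:=\E g_{1t}g_{1t}'$, the matrix $\Sigma_\Lambda^{1/2}\Sigma_g\Sigma_\Lambda^{1/2}$ has simple eigenvalues. Also, $\sum_{j\le T}|\pi_{jt}|\le C$.
\item For each $q$, the $q$th moments of $g_{1t},h_{1t},\xi_{jt},\psi,\eta_t$ are bounded uniformly in $j,t,N,T$.
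\end{enumerate}
\end{assum}

This follows from Assumptions 6 and 7 of LLSS, who require exponential tails.

\begin{assum}\label{a:dens}\
\begin{enumerate}
\item Given $(v_t,x_t,f_{2t})$, $u_t$ has a $C$-Lipschitz density $p_t(\cdot)$ on $(-\bar c,\bar c)$.
\item For every unit vector $\phi$, the density of $g_t'\phi$ given $h_t$ is at most $C$ on $(-\bar c,\bar c)$.
\item $\E_0[w_t|f_t's|]\ge c|s|$ for $s\in\G$.
\item For $s,\bar s\in\G$, let $Y_t:=(\breve g_t'Hs,\breve g_t'H\bar s)$ and $\breve u_t:=\breve g_t'\phi_0$. The function
\[
\kappa_t(u):=\E(\eps_t^2w_t\mid\breve u_t=u,Y_t)\,p_{\breve u_t|Y_t}(u)
\]
is Lipschitz on $(-\bar c,\bar c)$, with a constant depending only on $s$ and $\bar s$.
\end{enumerate}
\end{assum}

Parts (i), (ii) and (iv) come from Assumption 9(ii), (iv) and (vii) of LLSS. As in their proof, we take the derivative bounds in 9(vii) to hold near zero, uniformly in $N$. Part (iii) follows from the lower bounds in their 9(ii), (iii) and (vi).

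The density $p_t$ is bounded (Lemma \ref{lem:int}). For an integrable function $X$ of $(v_t,x_t,f_{2t})$, we therefore have
\begin{equation}\label{E0}
\E_0X=\E[Xp_t(0)],\qquad \E_0|X|\le C\,\E|X|.
\end{equation}
Let $F_N$ be the distribution function of $v_t$ given $(x_t,f_{2t})$ and $u_t=0$, that is, the conditional distribution function under the measure $\E_0$.

\begin{assum}\label{a:noise}
$|F_N(0)-1/2|\le CN^{-1/2}$. On $(-\bar c,\bar c)$, $F_N$ has a density that is bounded by $C$ and converges uniformly to the $\mathcal N(0,\sigma_t^2)$ density, where $\sigma_t=\sigma(x_t,f_{2t})\ge c$.
\end{assum}

This is Assumption 8 of LLSS, restricted to the boundary. The last assumption collects conditions that their proof relies on but their Assumptions 5--9 do not spell out.

\begin{assum}\label{a:tacit}\
\begin{enumerate}
\item $(\eps_t,\mathcal F_t)$ is a martingale difference sequence, and $(x_t,g_t,e_t)$ is $\mathcal F_{t-1}$-measurable.
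\item The eigenvalues of $\E Z_t(\gamma)Z_t(\gamma)'$ are at least $c$ for $\gamma\in\Gamma$.
\item The truth is interior: $\theta_0$ is interior to $\Gamma$ within $\{(\gamma)_1=1\}$, $\sqrt T\,\mathrm{dist}(\alpha_0,\mathcal A^c)\to\infty$, and $\tau_1<\E I_t<\tau_2$.
\item $\E_0[\eps_t^2w_t|f_t's|]>0$ for $s\in\G\setminus\{0\}$.
\item If $0<\omega<\infty$, then $F_N$ converges weakly to $\mathcal N(0,\sigma_t^2)$.
\end{enumerate}
\end{assum}

LLSS use (i) for the central limit theorem in their Appendix G.7.1. Part (ii) is their Assumption 3(iii), which they invoke in proving Proposition G.2. Parts (iii) and (iv) make the limit an unconstrained and unique minimizer, as in their known-factor Theorem 3.1, from which Theorem 4.3 takes its Gaussian process. Part (v) is used in Step I.1 of their Appendix G.7.2. It is automatic if the densities in Assumption \ref{a:noise} converge on every bounded interval.

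\begin{remark}\label{rem:vac}
To discard the factor remainder, LLSS use their Assumption 9(v). It requires, among other things, that $\inf_{\phi\in\Phi_T}|g_t'\phi|$ have a bounded density, where $\Phi_T$ contains all small shifts of the intercept of $\phi_0$. This infimum is zero whenever $|u_t|$ is small, an event of positive probability under their 9(ii). Hence no such density exists. We do not use 9(v). Assumptions \ref{a:data}--\ref{a:tacit} hold, for example, when $x_t=1$ and $(g_{1t},e_t,\eps_t)$ are i.i.d.\ standard normal vectors, with suitable loadings and parameter spaces.
\end{remark}

\subsection{Asymptotic Distribution}

Let $\mathcal Z$ be standard normal and independent of the data. For $\omega\in(0,\infty]$, put $\zeta_\omega:=\max\{\omega,\omega^{1/3}\}$ and $M_\omega:=\max\{1,\omega^{-1/3}\}$. With $1/\infty=0$, the drift functions of LLSS are
\begin{align*}
A(\omega,s)&:=M_\omega\,\E_0\Big[w_t\big(|f_t's+\sigma_t\mathcal Z/\zeta_\omega|-|\sigma_t\mathcal Z/\zeta_\omega|\big)\Big],\\
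A(0,s)&:=\E_0\big[w_t(f_t's)^2/(\sqrt{2\pi}\,\sigma_t)\big].
\end{align*}
Let $W$ be the continuous centered Gaussian process on $\G$ with covariance
\[
\E W(s)W(\bar s)=\tfrac12\,\E_0\big[\eps_t^2w_t\big(|f_t's|+|f_t'\bar s|-|f_t'(s-\bar s)|\big)\big].
\]
Let $Q:=\E Z_tZ_t'$, and let $U\sim\mathcal N(0,\E\eps_t^2Z_tZ_t')$ be independent of $W$.

\begin{thm}[Theorem 4.3 of LLSS]\label{thm:main}
Under Assumptions \ref{a:data}--\ref{a:tacit}, if $N,T\to\infty$ with $T=O(N)$ and $\sqrt N/T^{1-2\varphi}\to\omega\in[0,\infty]$, then
\[
\Big(\sqrt T(\wh\alpha-\alpha_0),\ r(\wh\gamma-\gamma_0)\Big)\overset d\longrightarrow
\Big(Q^{-1}U,\ \argmin_{s\in\G}\{A(\omega,s)+2W(s)\}\Big).
\]
The minimizer exists and is unique almost surely, and the two components of the limit are independent. In addition, $A(\omega,s)\to A(0,s)$ as $\omega\downarrow0$.
\end{thm}

\subsection{The Source of the Phase Transition}

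At the local parameter $s$, the fitted index differs from $u_t$ by approximately $(f_t's+v_t/\zeta)/r$, where $\zeta=\sqrt N/r$. The expected cost of misclassification is thus proportional to
\[
\E_0\big[w_t\,|f_t's+v_t/\zeta|\big].
\]
This is the risk of a weighted median regression with error $v_t/\zeta$. When $\zeta\to\infty$, the error disappears and the risk has a kink. When $\zeta\to0$, only the density of the error at its median matters, and the risk is locally quadratic. The proof distinguishes the phases only to take this pointwise limit.

\section{Conclusions}\label{sec:conc}

We have derived the limit theorem of LLSS from a convex approximation of the drift and a single maximal inequality. The rate of convergence is obtained by the same argument for every $\omega$. Principal components enter only through the expansion in Lemma \ref{lem:pca}, so the proof also applies to other factor estimators that admit this expansion.

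\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{A Roadmap}

\begin{itemize}
\item[] \textbf{Step I.} Section \ref{s:pca} replaces the estimated regime indicators by idealized ones.
\item[] \textbf{Step II.} Section \ref{s:drift} shows that the drift is nearly convex and grows at least linearly.
\item[] \textbf{Step III.} Sections \ref{s:cons} and \ref{s:rate} give consistency and the sharp rate.
\item[] \textbf{Step IV.} Section \ref{s:lim} identifies the joint limit.
\end{itemize}

We use the abbreviations
\[
n:=T^{1-2\varphi},\qquad m:=T/r,\qquad M:=\sqrt{n/r}\ge1,\qquad\zeta:=\sqrt N/r.
\]
Then $M$ and $\zeta$ are the values of $M_\omega$ and $\zeta_\omega$ at $\sqrt N/n$. Because $T=O(N)$, both $r$ and $m$ grow at least as fast as positive powers of $T$, and
\begin{equation}\label{scales}
r\le n=o(N),\qquad n=o(r^2).
\end{equation}
A scalar $z_t=z(x_t,g_t,\eps_t)$ is called a \emph{weight} if $\E(z_t^4\mid g_t,e_t)\le C$. The entries of $x_tx_t'$ and $\eps_tx_t$ are weights, as are their products with $I_t$. By $\rho$-mixing, $\mathrm{var}(\sum_tX_t)\le CT\,\E X_t^2$ whenever $X_t$ is a function of $(x_t,g_t,e_t,\eps_t)$. In particular, the sample mean of a weight is within $O_P(T^{-1/2})$ of its expectation.

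\subsection{Effect of Estimating the Factors}\label{s:pca}

\begin{lem}\label{lem:pca}
We have $\max_{t\le T}|\wt f_t-H_T'\breve g_t|\prec1/T$. With a suitable choice of signs for the eigenvectors, $H_T$ converges in probability to a nonrandom invertible matrix $H$.
\end{lem}

\begin{proof}
By a union bound, the variables in Assumption \ref{a:factor}(ii) are $\prec1$ uniformly in $j,t\le T$. Write
\[
\mathcal Y_j'\mathcal Y_t/N=g_{1j}'S(g_{1t}+N^{-1/2}h_{1t})+N^{-1/2}(h_{1j}'Sg_{1t}+\xi_{jt})+\pi_{jt}.
\]
Thus $\mathcal Y\mathcal Y'/(NT)$ differs from $(g_{1j}'Sg_{1t}/T)_{j,t}$ by a symmetric matrix whose maximal absolute row sum is $o_P(1)$. By Weyl's inequality, $V_T$ converges to the diagonal matrix $V$ of the eigenvalues of $\Sigma_\Lambda\Sigma_g$. These are positive, since Assumption \ref{a:dens}(ii) makes $\Sigma_g$ nonsingular. As $\sum_j|\wt f_{1j}|^2=KT$, it follows that $\wt H_T=O_P(1)$.

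The eigenvector equation reads
\begin{equation}\label{eig}
\wt f_{1t}-\wt H_T'(g_{1t}+N^{-1/2}h_{1t})
=V_T^{-1}\frac1T\sum_j\wt f_{1j}\big\{N^{-1/2}(h_{1j}'Sg_{1t}+\xi_{jt})+\pi_{jt}\big\}.
\end{equation}
By the Cauchy--Schwarz inequality, the right side is $\prec T^{-1/2}$ uniformly in $t$. Hence $\max_j|\wt f_{1j}-\wt H_T'g_{1j}|\prec T^{-1/2}$ and $\max_j|\wt f_{1j}|\prec1$. Insert these two bounds in the right side of \eqref{eig}. It becomes $(NT)^{-1/2}V_T^{-1}\wt H_T'(\psi Sg_{1t}+\eta_t)$ plus terms that are $\prec1/T$, which proves the first claim.

The same bounds, applied to $T^{-1}\sum_t\wt f_{1t}\wt f_{1t}'=\mathrm{Id}$ and to the definition of $\wt H_T$, give
\[
\wt H_T'\Sigma_g\wt H_T=\mathrm{Id}+o_P(1),\qquad \wt H_TV=\Sigma_\Lambda\Sigma_g\wt H_T+o_P(1).
\]
The columns of $\Sigma_g^{1/2}\wt H_T$ are therefore approximate unit eigenvectors of $\Sigma_g^{1/2}\Sigma_\Lambda\Sigma_g^{1/2}$, one for each of its simple eigenvalues. They converge once their signs are fixed.
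\end{proof}

To remove the rotation, put
\[
P_T:=H^{-1}H_T,\qquad\theta(\gamma):=P_T\gamma/(P_T\gamma)_1,\qquad s=s(\gamma):=r\{\theta(\gamma)-\theta_0\}\in\G .
\]
Since $P_T\to\mathrm{Id}$ in probability, $\theta(\cdot)$ and its inverse converge to the identity, together with their derivatives, uniformly on bounded subsets of $\{(\gamma)_1=1\}$. Also $\theta(\gamma_0)=\theta_0$. Hence
\begin{equation}\label{repar}
s(\gamma)=\{\mathrm{Id}+o_P(1)\}\,r(\gamma-\gamma_0)\quad\text{uniformly on }\Gamma .
\end{equation}
From now on $s$ is the parameter and $\wh s:=s(\wh\gamma)$. Stochastic bounds are uniform over $s\in s(\Gamma)$, where $|s|\le Cr$ w.p.a.1. Expectations are always computed for fixed $s$.

The estimated and idealized indicators are
\[
\wt J_t(s):=1\{\wt f_t'\gamma>0\},\qquad J_t(s):=1\{\ell_t(s)>0\},\qquad
\ell_t(s):=u_t+\frac{v_t}{\sqrt N}+\frac{f_t's}r .
\]
For all $s\in\G$ and $b>0$,
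\begin{align}
\PP\{|\ell_t(s)|\le b\}&\le C(b+1/T),\label{slab}\\
\PP\{J_t(s)\ne I_t\}&\le C(N^{-1/2}+|s|/r).\label{mis}
\end{align}
For \eqref{slab}, write $\ell_t(s)=g_t'\phi+v_t/\sqrt N$, where $\phi=H(\theta_0+s/r)$ has norm bounded away from zero. We may assume that $b$ is small. Outside an event of probability $O(1/N)$, $v_t/\sqrt N$ is small as well, and Assumption \ref{a:dens}(ii) applies conditionally on $h_t$. For \eqref{mis}, note that $J_t(s)\ne I_t$ exactly when $u_t$ lies in a half-open interval between $0$ and $-(f_t's+v_t/\zeta)/r$, and use the boundedness of $p_t$.

For a weight $z$, define
\begin{equation}\label{nu}
\nu_z(s):=\frac1{\sqrt m}\sum_{t=1}^T(1-\E)\big[z_t\{J_t(s)-J_t(0)\}\big],
\end{equation}
where $(1-\E)X:=X-\E X$. Lemma \ref{lem:max} shows that $\nu_z(s)=O_P(1)(1+|s|^{3/4})$ on all of $\G$, and that $\nu_z$ is asymptotically equicontinuous on bounded sets.

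\begin{lem}\label{lem:rem}
For every weight $z$:
\begin{enumerate}
\item $\Delta_z(s):=m^{-1/2}\sum_tz_t\{\wt J_t(s)-J_t(s)\}$ is $O_P(1)(1+|s|^{3/4})$, and is $o_P(1)$ on bounded sets.
\item $T^{-1/2}\sum_tz_t\{\wt J_t(s)-I_t\}=\sqrt T\,\E z_t\{J_t(s)-I_t\}+o_P(1)(1+|s|^{1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Choose $\epsilon>0$ with $T^\epsilon=o(m^{1/2}\wedge r^{1/4})$, and let $\tau:=T^\epsilon(1/m+|s|/\sqrt T)$. By Lemma \ref{lem:pca}, w.p.a.1, for all $t$ and $\gamma$,
\[
\Big|\frac{\wt f_t'\gamma}{(P_T\gamma)_1}-\ell_t(s)\Big|
\le C|\wt f_t-H_T'\breve g_t|+\frac{|h_t'Hs|}{r\sqrt N}\le\frac\tau r .
\]
Let $\iota:=(0,\dots,0,1)'\in\G$. Since $f_t'\iota=-1$, both $\wt J_t(s)$ and $J_t(s)$ lie between $J_t(s+\tau\iota)$ and $J_t(s-\tau\iota)$. Centering and applying \eqref{slab}, we obtain
\[
|\Delta_z(s)|\le\nu_{|z|}(s-\tau\iota)-\nu_{|z|}(s+\tau\iota)+C(\sqrt m\,\tau+m^{-1/2}).
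\]
Here $\tau=o(1)(1+|s|)$. Moreover, $\sqrt m\,\tau=T^\epsilon(m^{-1/2}+|s|/\sqrt r)=o(1)(1+|s|^{3/4})$ for $|s|\le Cr$. Both claims now follow from Lemma \ref{lem:max}.

(ii) The error term equals
\[
r^{-1/2}\{\nu_z(s)+\Delta_z(s)\}+T^{-1/2}\sum_t(1-\E)[z_t\{J_t(0)-I_t\}].
\]
The first part is $O_P(r^{-1/4})(1+|s|^{1/2})$ for $|s|\le Cr$. The second has variance $O(N^{-1/2})$ by \eqref{mis}.
\end{proof}

\subsection{The Drift}\label{s:drift}

The drift and its convex approximation are
\begin{align*}
D_T(s)&:=\sqrt{nr}\;\E\big[w_t\big(|J_t(s)-I_t|-|J_t(0)-I_t|\big)\big],\\
A_T(s)&:=M\,\E_0\big[w_t\big(|f_t's+v_t/\zeta|-|v_t/\zeta|\big)\big].
\end{align*}

\begin{lem}\label{lem:drift}
The following hold on $\G$.
\begin{enumerate}
\item $|D_T(s)-A_T(s)|\le C(n/N+M|s|^2/r)$.
\item $M|s|^2/r\le C(|s|/r)|A_T(s)|+Cn/N$.
\item $A_T$ and $D_T$ converge to $A(\omega,\cdot)$ uniformly on bounded sets. For large $T$, $A_T(s)\ge c|s|$ whenever $|s|\ge1$.
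\item $A(\omega,s)\to A(0,s)$ as $\omega\downarrow0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $b_t:=(f_t's+v_t/\zeta)/r$. By Lemma \ref{lem:int}, the probability that $J_t(s)\ne I_t$, given $(v_t,x_t,f_{2t})$, is $p_t(0)|b_t|+O(b_t^2)$. Multiply by $\sqrt{nr}\,w_t$, take expectations using \eqref{E0}, and subtract the same expression at $s=0$. The claim follows because $\E w_tb_t^2\le C(1/N+|s|^2/r^2)$ and $\sqrt{nr}=Mr\le n$.

(ii) The triangle inequality and Assumption \ref{a:dens}(iii) give $A_T(s)\ge M(c|s|-C/\zeta)$. If $|s|\ge2C/(c\zeta)$, then $M|s|\le2A_T(s)/c$. Otherwise $M|s|^2/r$ is at most a constant times $M/(r\zeta^2)=Mr/N\le n/N$.

(iii) We first fix $s$. If $\omega=\infty$, then $A_T(s)=\E_0[w_t|f_t's|]+O(1/\zeta)\to A(\infty,s)$. If $\omega<\infty$, integrating the derivative of the absolute value gives
\[
A_T(s)=\E_0\Big[w_t\int_0^{f_t's}M\{1-2F_N(-\zeta y)\}\,dy\Big].
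\]
For $0<\omega<\infty$, this tends to $A(\omega,s)$ by Assumption \ref{a:tacit}(v) and dominated convergence. For $\omega=0$, we have $\zeta\to0$ and eventually $M=1/\zeta$, so the inner integrand is
\[
\frac{1-2F_N(0)}\zeta+2\,\frac{F_N(0)-F_N(-\zeta y)}\zeta .
\]
By Assumption \ref{a:noise}, the first term is $O(r/N)=o(1)$. The second is bounded by $C|y|$ and tends to $2y/(\sqrt{2\pi}\sigma_t)$. Dominated convergence yields $A_T(s)\to A(0,s)$.

Each $A_T$ is convex. Finite convex functions that converge pointwise to a finite limit converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). By (i) and \eqref{scales}, $D_T$ has the same limit. This limit is continuous. It is positive for $s\neq0$, by Assumption \ref{a:dens}(iii) and the inequality $\E|y+\mathcal Z|>\E|\mathcal Z|$ for $y\ne0$. Hence $A_T\ge c$ on the unit sphere for large $T$. Since $A_T(0)=0$, convexity gives $A_T(s)\ge|s|A_T(s/|s|)\ge c|s|$ for $|s|\ge1$.

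(iv) Repeat the calculation for $\omega=0$, with the $\mathcal N(0,\sigma_t^2)$ distribution function in place of $F_N$ and $\omega^{1/3}$ in place of $\zeta$.
\end{proof}

\subsection{Consistency}\label{s:cons}

Since $|s|\le Cn$ and $\sqrt{n/T}=T^{-\varphi}$, Lemma \ref{lem:rem}(ii) implies, for every weight $z$,
\begin{equation}\label{ulln}
\frac1T\sum_tz_t\wt J_t(s)=\E z_tJ_t(s)+o_P(T^{-\varphi}).
\end{equation}
Let $a:=\sqrt T(\alpha-\alpha_0)$. By \eqref{ulln} with $z_t=1$, \eqref{mis} and Assumption \ref{a:tacit}(iii), all $(a,s)$ in any given bounded set are feasible w.p.a.1. This includes $(0,0)$, which corresponds to $(\alpha_0,\gamma_0)$.

With $\bar\alpha:=T^\varphi((\beta-\beta_0)',\delta')'$, we claim that
\begin{align*}
T^{2\varphi}\Big\{\mathbb S_T(\alpha,\gamma)-\frac1T\sum_t\eps_t^2\Big\}
&=\frac1T\sum_t\{\wt Z_t(\gamma)'\bar\alpha-x_t'd_0I_t\}^2
-\frac{2T^\varphi}T\sum_t\eps_t\{\wt Z_t(\gamma)'\bar\alpha-x_t'd_0I_t\}\\
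&=\mathcal R(\bar\alpha,\gamma)+o_P(1)(1+|\bar\alpha|^2).
\end{align*}
Both sums are polynomials in $\bar\alpha$ whose coefficients are sample means of weights or of the form \eqref{ulln}. In the second sum the expectations vanish by Assumption \ref{a:tacit}(i). In the first, $J_t(s)$ may be replaced by $1\{f_t'\gamma>0\}$ inside the expectations. This follows from \eqref{slab}, the bound $|\ell_t(s)-f_t'\gamma|\le|v_t|/\sqrt N+|f_t||\theta(\gamma)-\gamma|$, and $\sup_\Gamma|\theta(\gamma)-\gamma|=o_P(1)$.

At $(\alpha_0,\gamma_0)$ the display is $o_P(1)$, because $\gamma_0\to\theta_0$ in probability. At the estimator, therefore, $\mathcal R\le o_P(1)(1+|\bar\alpha|^2)$. Assumption \ref{a:tacit}(ii) gives $\mathcal R\ge c|\bar\alpha|^2-C$. Hence $\bar\alpha=O_P(1)$ and $\mathcal R=o_P(1)$ at the estimator. Assumption \ref{a:data}(ii) now gives $\wh\gamma\to\theta_0$ in probability, so that
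\begin{equation}\label{cons}
|\wh s|/r=o_P(1).
\end{equation}

\subsection{Rate of Convergence}\label{s:rate}

The residual is $\eps_t-x_t'\delta_0\{\wt J_t(s)-I_t\}-\wt Z_t(\gamma)'a/\sqrt T$. For $J\in\{0,1\}$ we have
\[
(J-I_t)^2=|J-I_t|=(1-2I_t)(J-I_t).
\]
Expanding the square and using $M/\sqrt m=T^{-\varphi}$ gives the exact identity
\begin{equation}\label{dec}
T\,\mathbb S_T(\alpha,\gamma)=C_T+M\,L_T(s)+a'Q_T(s)a-2a'U_T(s),
\end{equation}
where $C_T$ does not depend on $(a,s)$ and
\begin{align*}
L_T(s)&:=\frac1{\sqrt m}\sum_t\big\{T^{-\varphi}w_t(1-2I_t)-2\eps_tx_t'd_0\big\}\{\wt J_t(s)-J_t(0)\},\\
Q_T(s)&:=\frac1T\sum_t\wt Z_t(\gamma)\wt Z_t(\gamma)',\qquad
U_T(s):=\frac1{\sqrt T}\sum_t\wt Z_t(\gamma)\big[\eps_t-x_t'\delta_0\{\wt J_t(s)-I_t\}\big].
\end{align*}
With $U_T^0:=T^{-1/2}\sum_tZ_t\eps_t$, these three terms satisfy
\begin{align}
L_T(s)&=D_T(s)+O_P(1)(1+|s|^{3/4}),\label{L}\\
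|Q_T(s)-Q|&\le C|s|/r+o_P(1),\label{Q}\\
|U_T(s)-U_T^0|&\le C\sqrt n\,|s|/r+o_P(1)(1+|s|^{1/2}).\label{U}
\end{align}
Indeed, \eqref{L} follows from Lemmas \ref{lem:max} and \ref{lem:rem}(i), and \eqref{Q} from \eqref{ulln} and \eqref{mis}. The left side of \eqref{U} is at most
\[
\Big|\frac1{\sqrt T}\sum_t\eps_tx_t\{\wt J_t(s)-I_t\}\Big|
+\frac{CT^{-\varphi}}{\sqrt T}\sum_t|x_t|^2(1-2I_t)\{\wt J_t(s)-I_t\}.
\]
Apply Lemma \ref{lem:rem}(ii) to both terms. The expectation is zero for the first. For the second it is at most $C\sqrt n(N^{-1/2}+|s|/r)$ by \eqref{mis}, and $n/N\to0$.

Now compare the estimator with $(a,s)=(0,0)$ in \eqref{dec}. By \eqref{cons} and \eqref{Q}, w.p.a.1,
\[
L_T(\wh s)\le L_T(0)+M^{-1}U_T(\wh s)'Q_T(\wh s)^{-1}U_T(\wh s)\le L_T(0)+CM^{-1}|U_T(\wh s)|^2 .
\]
Insert \eqref{L}, \eqref{U} and Lemma \ref{lem:drift}(i). Since $U_T^0=O_P(1)$ and $n/(Mr^2)=M/r$,
\[
A_T(\wh s)\le O_P(1)(1+|\wh s|^{3/4})+o_P(1)|\wh s|+CM|\wh s|^2/r .
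\]
By Lemma \ref{lem:drift}(ii) and \eqref{cons}, the last term is at most $o_P(1)|A_T(\wh s)|+o(1)$. On the event $|\wh s|\ge1$, Lemma \ref{lem:drift}(iii) therefore gives $\{c-o_P(1)\}|\wh s|\le O_P(1)|\wh s|^{3/4}$. We conclude that $\wh s=O_P(1)$.

\subsection{Limiting Distribution}\label{s:lim}

\textit{Step 1: Separation.} Let $B\subset\G$ be bounded. By \eqref{scales}, \eqref{Q} and \eqref{U}, we have $Q_T(s)=Q+o_P(1)$ and $U_T(s)=U_T^0+o_P(1)$, uniformly on $B$ and at $\wh s$. For such $s$, the quadratic in \eqref{dec} is minimized at $Q^{-1}U_T^0+o_P(1)$, which is feasible w.p.a.1. Its minimum is $-U_T^{0\prime}Q^{-1}U_T^0+o_P(1)$. As $M\ge1$, it follows that
\begin{equation}\label{sep}
\wh a:=\sqrt T(\wh\alpha-\alpha_0)=Q^{-1}U_T^0+o_P(1),\qquad L_T(\wh s)\le\inf_BL_T+o_P(1).
\end{equation}
Let $W_T$ be the process $\nu_z$ for $z_t=-\eps_tx_t'd_0$. By Lemmas \ref{lem:rem}(i), \ref{lem:drift}(iii) and \ref{lem:max},
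\begin{equation}\label{Llim}
L_T(s)=A(\omega,s)+2W_T(s)+o_P(1)\quad\text{uniformly on }B.
\end{equation}

\textit{Step 2: Weak convergence.} The row sums of a martingale difference array converge to $\mathcal N(0,\varsigma^2)$ if $\E\max_tX_t^2\to0$ and $\sum_tX_t^2$ converges in probability to the constant $\varsigma^2$ (Hall and Heyde, 1980, Theorem 3.2). Let $\sum_tX_t$ be a linear combination of the entries of $U_T^0$ and finitely many values $W_T(s)$. The $X_t$ are martingale differences by Assumption \ref{a:tacit}(i).

For fixed $s$, the bound \eqref{pair} below gives $T\PP\{J_t(s)\ne J_t(0)\}\le Cm$. Hence $T\E X_t^4\le C(1/T+1/m)\to0$. This shows both that $\E\max_tX_t^2\to0$ and that $\mathrm{var}(\sum_tX_t^2)\to0$. It remains to find the limit of $T\E X_t^2$. The variance of $U_T^0$ is that of $U$. The covariance of $U_T^0$ and $W_T(s)$ is $O(m/\sqrt{Tm})=O(r^{-1/2})$. Finally, by Lemma \ref{lem:cov},
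\[
\E\{W_T(s)-W_T(\bar s)\}^2=r\,\E[\eps_t^2w_t|J_t(s)-J_t(\bar s)|]\to\E_0[\eps_t^2w_t|f_t'(s-\bar s)|].
\]
Since $W_T(0)=0$, polarization gives the covariance of $W$. Together with Lemma \ref{lem:max}(ii), this proves that $(U_T^0,W_T)$ converges weakly to $(U,W)$, uniformly on compact sets, with $W$ continuous and independent of $U$.

\medskip
\textit{Step 3: The minimizer.} By the portmanteau and monotone convergence theorems, $W$ inherits the bound in Lemma \ref{lem:max}(i). Since $A(\omega,s)\ge c|s|$ for $|s|\ge1$, the process $A(\omega,\cdot)+2W$ tends to infinity almost surely and attains its minimum. A continuous Gaussian process on a $\sigma$-compact metric space almost surely has at most one minimizer if its increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6). Assumption \ref{a:tacit}(iv) thus gives uniqueness.

We use the argmin theorem in the following form (van der Vaart, 1998, Corollary 5.58, applied to slowly expanding balls). Suppose that $\mathbb X_T$ converges weakly, uniformly on compact sets, to a continuous process with a unique minimizer. Then any tight sequence $\wh x_T$ with $\mathbb X_T(\wh x_T)\le\inf_B\mathbb X_T+o_P(1)$ for every ball $B$ converges in distribution to that minimizer. By \eqref{sep}, \eqref{Llim} and Step 2, this applies to
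\[
\mathbb X_T(a,s):=|a-Q^{-1}U_T^0|^2+L_T(s),\qquad\wh x_T:=(\wh a,\wh s).
\]
By \eqref{repar}, $r(\wh\gamma-\gamma_0)=\wh s+o_P(1)$, which gives the joint limit in Theorem \ref{thm:main}. Its last assertion is Lemma \ref{lem:drift}(iv).\qed

\section{Technical Lemmas}\label{app:tech}

Apart from notation, this appendix takes only the bound \eqref{slab} from Appendix \ref{app:proof}.

\begin{lem}\label{lem:int}
Suppose that a measure on $\mathbb R$ has mass at most $C$ and a $C$-Lipschitz density $\kappa$ on $(-\bar c,\bar c)$. Then $\kappa$ is bounded, and any interval with endpoints $b_1,b_2$ has measure $\kappa(0)|b_1-b_2|+O(b_1^2+b_2^2)$. The constants depend only on $C$ and $\bar c$.
\end{lem}

\begin{lem}\label{lem:max}
For every weight $z$, the process \eqref{nu} satisfies:
\begin{enumerate}
\item $\E\sup_{s\in\G}|\nu_z(s)|/(1+|s|^{3/4})\le C$.
\item For bounded $B\subset\G$, $\displaystyle\lim_{b\downarrow0}\limsup_{T}\E\sup_{s,\bar s\in B,\,|s-\bar s|\le b}|\nu_z(s)-\nu_z(\bar s)|=0$.
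\end{enumerate}
\end{lem}

\begin{lem}\label{lem:cov}
For $s,\bar s\in\G$, $r\,\E[\eps_t^2w_t|J_t(s)-J_t(\bar s)|]\to\E_0[\eps_t^2w_t|f_t'(s-\bar s)|]$.
\end{lem}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:int}]
The density is Lipschitz and its average over $(-\bar c,\bar c)$ is at most $C/(2\bar c)$, so it is bounded. If $|b_1|,|b_2|<\bar c$, integrate $|\kappa(u)-\kappa(0)|\le C|u|$. Otherwise, the measure of the interval and $\kappa(0)|b_1-b_2|$ are both $O(b_1^2+b_2^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
We use the Rosenthal inequality of Shao (1995, Theorem 1.1). If $X_t$ is stationary, centered and $\rho$-mixing, $q\ge2$, and $\sum_i\rho_{2^i}^{2/q}<\infty$, then
\begin{equation}\label{ros}
\Big\|\sum_{t=1}^TX_t\Big\|_q\le C\big\{(T\E X_t^2)^{1/2}+(T\E|X_t|^q)^{1/q}\big\},
\end{equation}
where $C$ depends only on $q$ and $(\rho_j)$. In Assumption \ref{a:data}(i) we may take $\rho_j$ nonincreasing. Then $\rho_j=O(j^{-2})$, so \eqref{ros} is available for every $q$.

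\medskip
\textit{Step 1: Two parameter values.} Identify $\G$ with $\mathbb R^K$. We claim that, for $R\ge1$ and $s,\bar s\in[-R,R]^K$,
\begin{equation}\label{pair}
T\,\PP\{J_t(s)\ne J_t(\bar s)\}\le C(mR^{1/4}|s-\bar s|+1).
\end{equation}
Given $(v_t,x_t,f_{2t})$, the event confines $u_t$ to an interval of length $|f_t'(s-\bar s)|/r$. If $R\le\sqrt r$, Assumption \ref{a:factor}(ii) shows that this interval lies in $(-\bar c,\bar c)$ except with probability $O(1/T)$. The boundedness of $p_t$ then gives \eqref{pair}. If $R>\sqrt r$, then $|f_t|\le R^{1/4}$ except with probability $O(1/T)$. In that case the event forces $|\ell_t(s)|\le R^{1/4}|s-\bar s|/r$, and \eqref{slab} gives \eqref{pair}.

\medskip
\textit{Step 2: Cells and truncation.} Put $\mu:=mR^{5/4}$ and choose $k$ with $\mu\le2^k<2\mu$. For $0\le j\le k$, divide $[-R,R]^K$ into $2^{jK}$ congruent closed cubes, the cells of generation $j$. For a cell $E$, let $s_E$ be its center, and let $\chi_t(E)$ indicate that $J_t(\cdot)$ is not constant on $E$. As $\ell_t$ is affine, $\chi_t(E)=1$ only if $J_t$ differs at two vertices of $E$. By \eqref{pair},
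\begin{equation}\label{cell}
T\,\E\chi_t(E)\le C\mu2^{-j}\quad\text{for every cell $E$ of generation }j\le k.
\end{equation}
Let $\bar z_t:=z_t1\{|z_t|\le\mu^{1/4}\}$. Then $\E(|z_t-\bar z_t|\mid g_t,e_t)\le C\mu^{-3/4}$, so \eqref{cell} with $j=0$ gives
\begin{equation}\label{trunc}
\E\sup_{[-R,R]^K}\sqrt m\,|\nu_z-\nu_{\bar z}|\le C\mu^{1/4}.
\end{equation}

\textit{Step 3: Chaining.} Join a point $s$ in a cell of generation $j$ to the center of that cell, through the centers of nested cells of generations $j,\dots,k$ that contain $s$. Consider the increments of $\sqrt m\,\nu_{\bar z}$ along this chain.

The increment from the center of a cell $E$ to the center of one of its $2^K$ children has the form $\sum_t(1-\E)X_t$, with $|X_t|\le|\bar z_t|\chi_t(E)$. By \eqref{cell}, the final increment, inside a cell $E$ of generation $k$, is at most $|\sum_t(1-\E)X_t|+C$ in absolute value, with $X_t=|\bar z_t|\chi_t(E)$.

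Generation $i$ thus contributes at most $2^{(i+1)K}$ centered sums. Take $q=16K$. By \eqref{ros} and \eqref{cell}, each of them has $L^q$ norm at most $C(\mu^{1/2}2^{-i/2}+\mu^{5/16})$. The expected maximum of $n_0$ variables is at most $n_0^{1/q}$ times their largest $L^q$ norm. The chain therefore contributes at most
\[
C\sum_{i=j}^k2^{i/16}\big(\mu^{1/2}2^{-i/2}+\mu^{5/16}\big)\le C\big(\mu^{1/2}2^{-j/4}+\mu^{3/8}\big).
\]
Adding \eqref{trunc} and dividing by $\sqrt m$, we find
\begin{equation}\label{osc}
\E\max_{E\text{ of generation }j}\ \sup_{s\in E}|\nu_z(s)-\nu_z(s_E)|\le CR^{5/8}\big(2^{-j/4}+m^{-1/8}\big).
\end{equation}

For $j=0$ the center is the origin, so $\E\sup_{[-R,R]^K}|\nu_z|\le CR^{5/8}$. Dividing by $R^{3/4}$ and summing over $R=1,2,4,\dots$ proves (i). For (ii), fix $R$ with $B\subset[-R,R]^K$. Two points of $B$ within distance $R2^{-j}$ lie in intersecting cells of generation $j$. Their increment is therefore at most four times the maximum in \eqref{osc}. Let $T\to\infty$ and then $j\to\infty$.
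\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Let $\breve J_t(s):=1\{\breve u_t+\breve g_t'Hs/r>0\}$. Its index differs from $\ell_t(s)$ by $h_t'Hs/(r\sqrt N)$. By \eqref{slab},
\[
\PP\{\breve J_t(s)\ne J_t(s)\}\le\PP\{|\ell_t(s)|\le N^{-1/4}/r\}+\PP\{|h_t'Hs|>N^{1/4}\}=o(1/r).
\]
Since $\E(\eps_t^2w_t\mid g_t,e_t)\le C$, we may replace $J_t$ by $\breve J_t$ in the statement.

Let $k_N:=\E[\kappa_t(0)|\breve g_t'H(s-\bar s)|]$, with $\kappa_t$ as in Assumption \ref{a:dens}(iv). Apply Lemma \ref{lem:int} to the measure $\E(\eps_t^2w_t1\{\breve u_t\in\cdot\}\mid Y_t)$, first on the interval between the two coordinates of $-Y_t/r$ and then on $[-b,b]$. Uniformly in $N$,
\begin{align*}
r\,\E\big[\eps_t^2w_t|\breve J_t(s)-\breve J_t(\bar s)|\big]&=k_N+O(1/r),\\
\frac1{2b}\E\big[\eps_t^2w_t|\breve g_t'H(s-\bar s)|1\{|\breve u_t|\le b\}\big]&=k_N+O(b).
\end{align*}
Fix $b<\bar c$. Since $\breve g_t-g_t\to0$ in $L^2$ and $\PP(|u_t|=b)=0$, the left side of the second line converges to $(2b)^{-1}\E[\eps_t^2w_t|f_t'(s-\bar s)|1\{|u_t|\le b\}]$. Both $\liminf k_N$ and $\limsup k_N$ are within $O(b)$ of this number. Letting $b\downarrow0$ shows that $\E_0[\eps_t^2w_t|f_t'(s-\bar s)|]$ exists and equals $\lim k_N$.
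\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Andrews, D. W. K., and D. Pollard (1994): ``An introduction to functional central limit theorems for dependent stochastic processes,'' \emph{International Statistical Review}, 62, 119--132.
\item Bai, J. (2003): ``Inferential theory for factor models of large dimensions,'' \emph{Econometrica}, 71, 135--171.
\item Hall, P., and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hansen, B. E. (2000): ``Sample splitting and threshold estimation,'' \emph{Econometrica}, 68, 575--603.
\item Hjort, N. L., and D. Pollard (1993): ``Asymptotics for minimisers of convex processes,'' research report, arXiv:1107.3806.
\item Kim, J., and D. Pollard (1990): ``Cube root asymptotics,'' \emph{Annals of Statistics}, 18, 191--219.
\item Knight, K. (1998): ``Limiting distributions for $L_1$ regression estimators under general conditions,'' \emph{Annals of Statistics}, 26, 755--770.
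\item Lee, S., Y. Liao, M. H. Seo, and Y. Shin (2021): ``Factor-driven two-regime regression,'' \emph{Annals of Statistics}, 49, 1656--1678; arXiv:1810.11109.
\item Pollard, D. (1991): ``Asymptotics for least absolute deviation regression estimators,'' \emph{Econometric Theory}, 7, 186--199.
\item Rockafellar, R. T. (1970): \emph{Convex Analysis}. Princeton University Press.
\item Seo, M. H., and T. Otsu (2018): ``Local M-estimation with discontinuous criterion for dependent and limited observations,'' \emph{Annals of Statistics}, 46, 344--369.
\item Shao, Q.-M. (1995): ``Maximal inequalities for partial sums of $\rho$-mixing sequences,'' \emph{Annals of Probability}, 23, 948--965.
\item van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.
\item Yu, P., and X. Fan (2021): ``Threshold regression with a threshold boundary,'' \emph{Journal of Business \& Economic Statistics}, 39, 953--971.
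\end{list}

\end{document}
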